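# VOLTAGE CONTROL OF TRANSIENT MEMS BEYOND PULL-IN: NEARLY FULL STROKE FOR GENERIC DIELECTRIC PROFILES

Claude

*Autonomous unpublished manuscript*

Because of the "pull-in" instability, the stable equilibria of an electrostatic microelectromechanical system (MEMS) cover only part of its gap. We show that in the clamped plate model, a bounded nonnegative voltage control suffices to overcome this limit. The results hold for generic positive dielectric profiles on every smooth bounded domain of dimension at most three, and for the uniform beam and disk without spring term. Let any stroke below the full gap be prescribed, outside a discrete exceptional set. A damped plate can be steered from rest to an equilibrium with this stroke, and exponentially stabilized there, by a finite-dimensional feedback that measures only the capacitance. An undamped plate can be brought arbitrarily close to this equilibrium and kept close forever by an open-loop voltage. The proof derives controllability of the unstable modes at all but isolated points of the branch of equilibria, and crosses these points using exponentially accurate slow motions.

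## 1 INTRODUCTION

We study the control system

$$
\begin{cases}
y_{tt}+cy_t+dy+\rho\Delta^2y-\eta\Delta y+\dfrac{b(t)a(x)}{(1+y)^2}=0&\text{in }(0,\infty)\times\Omega,\\
y=\partial_\nu y=0&\text{on }(0,\infty)\times\partial\Omega,\\
y=y^0,\ y_t=y^1&\text{in }\{0\}\times\Omega.
\end{cases}\tag{1.1}
$$

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, is a bounded domain with smooth boundary, $\rho>0$, $c,d,\eta\geqslant0$, and the dielectric profile $a\in C(\overline\Omega)$ is strictly positive. The state $y$ is the displacement of an elastic plate suspended above an electrode at height $-1$. We call the control $b$ the voltage. Since it is in fact proportional to the square of the applied voltage, it has to be nonnegative. The *stroke* and the *capacitance* of a displacement are

$$
\operatorname{str}(y)=\max_{\overline\Omega}(-y),\qquad \operatorname{cap}(y)=\int_\Omega\frac{a}{1+y}\,dx.
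$$

The capacitance can be measured at the same electrodes that drive the device.

Applications call for a large stroke, but all equilibria with stroke close to $1$ are unstable (Lemma 2.2). The optimal control of (1.1) was studied in [Clason and Kaltenbacher 2012]. The control bound used there to exclude the singularity confines the stroke to $1/3$, and state constraints $-y\leqslant M_y<1$ were proposed in order to admit larger deflections. This leaves open whether a control that depends only on time can actually produce and hold such deflections.

For models in which the plate is a rigid body, extending the travel range is a central problem of MEMS control. With one mechanical degree of freedom the whole gap can be used [Zhu, Lévine, and Praly 2005], but a second degree of freedom already causes a further instability under charge control [Seeger and Boser 2003]. For elastic membranes, a series capacitor was analyzed in [Pelesko and Triolo 2001]. For the uniform clamped beam and disk, [Laurençot and Walker 2014] constructed a curve of equilibria that extends to touchdown; see also the survey [Laurençot and Walker 2017]. We know of no earlier result showing that equilibria near touchdown can be reached and held in (1.1), even on an interval.

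We prove this for all *regular* profiles. These are the profiles for which the stationary equation has a surjective derivative, with respect to displacement and voltage jointly, along the set of equilibria connected to the rest state. Any number of folds is allowed. The results are as follows.

(i) *Regular profiles* are generic on every domain. If $\Omega$ is a ball and $d=0$, they include all radially nonincreasing $C^1$ profiles, in particular $a\equiv1$ (Propositions 2.4 and 2.5).

(ii) *With damping,* for every regular profile and every $m\in(0,1)$ outside a discrete set, a feedback of the capacitance steers the plate from rest to an equilibrium with stroke $m$, with exponential convergence. The voltage is nonnegative. It exceeds the static pull-in voltage, and the stroke exceeds $m$, by arbitrarily little (Theorem 4.3).

(iii) *Without damping,* an open-loop voltage obeying the same bounds brings the plate from rest into any neighborhood of this equilibrium and keeps it there forever (Theorem 4.5).

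The closest method is the quasi-static deformation of [Coron and Trélat 2004, 2006], in which one-dimensional heat and wave equations are moved slowly along a path of equilibria by a boundary control. It uses the Kalman condition for the unstable modes at every point of the path. In (1.1), the control acts through the single function $a(1+y)^{-2}$. Nothing prevents an unstable mode from being orthogonal to this function, or two unstable eigenvalues from coinciding, and at such points the linearization cannot be stabilized.

Two observations resolve this difficulty. First, each unstable eigenvalue has crossed zero earlier on the branch. At the crossing, regularity says precisely that its mode is simple and controllable, and analyticity propagates this to all but isolated points. Second, these points can be passed without any feedback. Analyticity yields approximate solutions of speed $\varepsilon$ with a defect $e^{-\gamma/\varepsilon}$, whereas a short stretch of the branch amplifies errors by much less than $e^{\gamma/\varepsilon}$. This is the mechanism of delayed loss of stability [Neishtadt 1987], used here as a tool for control.

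Section 2 treats the equilibria of (1.1), and section 3 the linearized equation along the branch. The main results are stated and proved in section 4.

## 2 STATE EQUATION

Let $H=L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operator $A=\rho\Delta^2-\eta\Delta+d$ with domain $D=H^4(\Omega)\cap H_0^2(\Omega)$ is self-adjoint and positive definite and has compact resolvent. We set

$$
V=H_0^2(\Omega),\qquad X=V\times H,\qquad \|y\|_V=\|A^{1/2}y\|,\qquad \|y\|_D=\|Ay\|,
$$

and fix $C_\infty$ such that $\|y\|_{C(\overline\Omega)}\leqslant C_\infty\|y\|_V$.

On the open set $\mathcal O=\{y\in V:\operatorname{str}(y)<1\}$, the map $g(y)=a(1+y)^{-2}$ is real analytic with values in $H$, and

$$
\operatorname{cap}'(y)z=-\langle g(y),z\rangle.\tag{2.1}
$$

Moreover, $g$, $g'$ and $g''$ are bounded on each of the convex sets $\{\operatorname{str}\leqslant m\}$, $m<1$.

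The equation $y_{tt}+cy_t+Ay=0$ defines a contraction semigroup on $X$, which is exponentially stable if $c>0$. Hence for piecewise continuous $b$ and $(y^0,y^1)\in\mathcal O\times H$, problem (1.1) has a unique local mild solution. It depends continuously on the data and can be continued as long as its stroke stays away from $1$.

An *equilibrium* is a pair $(y,\lambda)\in(D\cap\mathcal O)\times[0,\infty)$ such that

$$
F(y,\lambda):=Ay+\lambda g(y)=0.
$$

Its linearization is the self-adjoint operator

$$
L=A+\lambda g'(y)=A-q,\qquad q=\frac{2\lambda a}{(1+y)^3}.
$$

### 2.1 A PRIORI BOUNDS

We first show that the static pull-in voltage is finite. In place of a maximum principle we use the following result of [Grunau, Robert, and Sweers 2011]: on a bounded smooth domain of dimension $n\geqslant2$, the Green function of $\Delta^2$ with clamped boundary conditions satisfies

$$
G_\Omega(x,x')\geqslant-C\operatorname{dist}(x,\partial\Omega)^2\operatorname{dist}(x',\partial\Omega)^2.\tag{2.2}
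$$

On an interval the Green function is nonnegative, so (2.2) holds there as well.

**Lemma 2.1.** *The number $\Lambda:=\sup\{\lambda:(y,\lambda)\text{ is an equilibrium}\}$ is finite.*

*Proof.* Fix $\zeta\in C^\infty(\overline\Omega)$ that is positive in $\Omega$ and equals $\operatorname{dist}(\cdot,\partial\Omega)^2$ near the boundary. Every equilibrium satisfies

$$
\lambda\int_\Omega\frac{a\zeta}{(1+y)^2}\,dx=-\langle y,A\zeta\rangle\leqslant C\|y\|.\tag{2.3}
$$

By Jensen's inequality, it therefore suffices to bound $\|y\|$.

Suppose that $\|y_k\|\to\infty$ for a sequence of equilibria. Set $w_k=y_k/\|y_k\|$ and $f_k=-Aw_k\geqslant0$. By (2.3), $\langle f_k,\zeta\rangle\leqslant C$. Since $|u|\leqslant C\|u\|_{C^2}\zeta$ for $u\in D$, we obtain

$$
|\langle w_k,h\rangle|=|\langle f_k,A^{-1}h\rangle|\leqslant C\|A^{-1}h\|_{C^2(\overline\Omega)}\qquad\text{for all }h\in H.
$$

Pass to a subsequence with $w_k\rightharpoonup w$ in $H$ and take $h=w_k-w$. As $D\hookrightarrow C^2(\overline\Omega)$ is compact, the convergence is strong. Thus $\|w\|=1$ and $Aw\leqslant0$ in distributions, and $y_k>-1$ gives $w\geqslant0$.

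The operator $R=(\rho\Delta^2)^{-1}(\eta\Delta-d)$ is bounded from $H$ to $V$, and (2.2) yields $w_k\leqslant C\zeta+Rw_k$. Hence $0\leqslant w\leqslant C\zeta+Rw\in V$, and Hardy's inequality shows that $w/\zeta\in L^2(\Omega)$.

For small $r>0$, let $\Omega_r=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<r\}$. Choose $\chi\in C_c^\infty(\Omega;[0,1])$ with $\chi=1$ outside $\Omega_r$ and $|\nabla^j\chi|\leqslant Cr^{-j}$ for $j=1,2$. Let $u$ be a mollification of $w$, fine enough that $u\geqslant0$ and $Au\leqslant0$ on the support of $\chi$. Put

$$
I_0=r^{-4}\int_{\Omega_r}u^2,\qquad I_1=\int_\Omega\chi^2|\nabla\chi|^2|\nabla u|^2,\qquad I_2=\int_\Omega\chi^4|\Delta u|^2.
$$

Integration by parts gives

$$
\begin{aligned}
I_1&\leqslant C(I_0I_2)^{1/2}+C(I_0I_1)^{1/2},\\
0&\geqslant\int_\Omega\chi^4u\,Au\geqslant\rho I_2-CI_2^{1/2}(I_0+I_1)^{1/2}-CI_0.
\end{aligned}
$$

By Young's inequality, $I_1+I_2\leqslant CI_0$. Therefore $\|\chi^2u\|^2\leqslant C\|\Delta(\chi^2u)\|^2\leqslant CI_0$. Removing the mollification, we find

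$$
\|\chi^2w\|^2\leqslant C\int_{\Omega_r}(w/\zeta)^2\to0\qquad\text{as }r\to0.
$$

This contradicts $\|w\|=1$. □

The next lemma shows that large strokes lie beyond pull-in. It adapts the usual estimate for stable solutions; cf. [Ghoussoub and Guo 2007].

**Lemma 2.2.** *There exists $m_*<1$ such that $L$ has a negative eigenvalue at every equilibrium with $\operatorname{str}(y)>m_*$.*

*Proof.* Let $\lambda>0$ and $L\geqslant0$. Then

$$
0\leqslant\langle Ly,y\rangle=-\lambda\int_\Omega a\,\frac{y(1+3y)}{(1+y)^3}\,dx.
$$

Since $t(1+3t)(1+t)^{-3}\geqslant(1+t)^{-3}-C$ for $t>-1$, it follows that $\int_\Omega(1+y)^{-3}\leqslant C$. By Lemma 2.1, $Ay$ is then bounded in $L^{3/2}(\Omega)$, so $y$ is bounded in $W^{4,3/2}(\Omega)\hookrightarrow C^1(\overline\Omega)$. If $x_0$ is a minimum point of $y$, this gives

$$
\int_\Omega\big(1-\operatorname{str}(y)+C|x-x_0|\big)^{-3}dx\leqslant C.
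$$

As $n\leqslant3$, the stroke is bounded away from $1$. □

### 2.2 REGULAR PROFILES

We call an equilibrium *regular* if $F'(y,\lambda):D\times\mathbb R\to H$ is surjective. Since the range of $L$ is $(\ker L)^\perp$, this is equivalent to

$$
L\phi=0\ \text{ and }\ \langle g(y),\phi\rangle=0\quad\Longrightarrow\quad\phi=0.\tag{2.4}
$$

Let $\Sigma$ be the connected component of $(0,0)$ in the set of equilibria. The profile $a$ is called *regular* if all points of $\Sigma$ are regular.

**Proposition 2.3.** *If $a$ is regular, then $\Sigma$ is the image of a real analytic curve*

$$
\Gamma:[0,S)\to D\times\mathbb R,\qquad \Gamma(s)=(y_s,\lambda_s),
$$

*with $\Gamma(0)=(0,0)$ and $\Gamma'\neq0$. Furthermore, $\lambda_0'>0$, $\lambda_s>0$ for $s>0$, and $\operatorname{str}(y_s)\to1$ as $s\to S$.*

*Proof.* The operator $F'$ is Fredholm of index one. By the implicit function theorem, the zero set of $F$ is an analytic curve near each point of $\Sigma$. The only equilibrium with $\lambda=0$ is $(0,0)$, and near this point the curve is a graph over $\lambda$. Thus $\Sigma$ is a connected one-dimensional manifold with exactly one boundary point, that is, a half-open arc. We parametrize it by arc length.

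Let $m<1$. By Lemma 2.1, the equilibria with stroke at most $m$ are bounded in $D\times\mathbb R$, hence precompact in $V\times\mathbb R$. The identity $y=-\lambda A^{-1}g(y)$ shows that they form a compact subset of $D\times\mathbb R$. The corresponding parameters $s$ therefore form a compact subset of $[0,S)$. □

**Proposition 2.4.** *For every integer $k\geqslant0$, the regular profiles contain a dense $G_\delta$ subset of $\{a\in C^k(\overline\Omega):a>0\text{ on }\overline\Omega\}$.*

*Proof.* We use the transversality theorem [Smale 1965; Saut and Temam 1979]. Let $\mathcal F(w,a)$ be a smooth map between open subsets of separable Banach spaces, and suppose that at each of its zeros $\mathcal F'$ is surjective and $\partial_w\mathcal F$ is Fredholm. Then $0$ is a regular value of $\mathcal F(\cdot,a)$ for all $a$ in a dense $G_\delta$ set.

We apply this to $F$, regarded as a function of $w=(y,\lambda)$ with $\lambda>0$ and of $a$. The range of its derivative contains the range of $L$, which is closed and of finite codimension, so it is closed. It also contains the dense set $\{\lambda(1+y)^{-2}h:h\in C^k(\overline\Omega)\}$. Hence the derivative is surjective. Finally, $(0,0)$ is regular for every $a$. □

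The standard symmetric devices are regular as well, for any tension $\eta$.

**Proposition 2.5.** *Let $\Omega$ be a ball, let $d=0$, and let $a\in C^1(\overline\Omega)$ be positive, radial and radially nonincreasing. Then $a$ is regular.*

*Proof.* By scaling, we may assume that $\Omega$ is the unit ball. Primes denote derivatives with respect to $r=|x|$. Let $(y,\lambda)$ be a radial equilibrium with $\lambda>0$.

We first show that $\ker L$ consists of radial functions. Otherwise, since reflections generate the orthogonal group, $\ker L$ contains a function $\phi\neq0$ that is odd under some reflection, say in $x_1$. Let $P$ be the operator $-\Delta$ with Dirichlet conditions on $\Omega^+=\Omega\cap\{x_1>0\}$, and set $\mathcal G=(\rho P+\eta)^{-1}P^{-1}$. The restriction of $\phi$ to $\Omega^+$ belongs to the domain of $P$ and satisfies

$$
\int_{\Omega^+}\big(\rho|P\phi|^2+\eta|\nabla\phi|^2\big)=\int_{\Omega^+}q\phi^2.
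$$

Hence the largest eigenvalue $\tau$ of the compact self-adjoint operator $q^{1/2}\mathcal Gq^{1/2}$ is at least $1$. This operator preserves positivity, so $\tau$ has a nonnegative eigenfunction $\psi$.

Now consider $w=\partial_1y$, which vanishes on $\partial\Omega^+$. Integrating the radial equation once, we obtain

$$
U:=(-\rho\Delta+\eta)w=\lambda x_1r^{-n}\int_0^rt^{n-1}g(y)(t)\,dt.
$$

Thus $U>0$ in $\Omega^+$, and so $w>0$ there. Moreover,

$$
-\Delta U=qw-\lambda(1+y)^{-2}\partial_1a\geqslant qw\qquad\text{in }\Omega^+,
$$

and the boundary values of $U$ are nonnegative and not identically zero. The strong maximum principle gives $U>P^{-1}(qw)$, and then $w>\mathcal G(qw)$. Multiplying by $q^{1/2}\psi$ and integrating yields $\tau<1$, a contradiction.

To verify (2.4), let $\phi\in\ker L$ be radial with $\langle g(y),\phi\rangle=0$, and put $v=\Delta\phi$. Then

$$
\int_\Omega A\phi\,dx=\langle q\phi,1+y\rangle-\langle\phi,Ay\rangle=3\lambda\langle g(y),\phi\rangle=0.
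$$

Since $d=0$, the divergence theorem gives $v'(1)=0$. If also $v(1)=0$, then $\phi=0$ by uniqueness for the radial differential equation.

Otherwise, normalize $v(1)=1$, and let $(r_0,1]\subset(0,1]$ be the maximal interval on which $v>0$. For $r_0<r<1$ we have

$$
r^{n-1}\phi'(r)=-\int_r^1t^{n-1}v\,dt,\qquad \rho r^{n-1}v'(r)=-\int_r^1t^{n-1}(\eta v+q\phi)\,dt.
$$

The first identity gives $\phi>0$, and the second then gives $v\geqslant1$. Hence $r_0=0$, contradicting $\int_\Omega\Delta\phi\,dx=0$.

All radial equilibria are therefore regular. At such a point, averaging over the orthogonal group shows that $F'$ is also surjective between the radial subspaces. The resulting curve of radial equilibria must coincide locally with the curve of all equilibria. So the radial points are open and closed in $\Sigma$, and exhaust it. □

## 3 LINEARIZED EQUATION

From now on, $a$ is a regular profile. We write $L_s$ for the linearization at $\Gamma(s)$ and set $g_s=g(y_s)$. By (2.1), the linearized system with input $v$ and capacitance output $o$ is

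$$
z_{tt}+cz_t+L_sz+v(t)g_s=0,\qquad o=-\langle g_s,z\rangle.\tag{3.1}
$$

We call $s$ a *Hautus point* if $L_s$ is invertible, its negative eigenvalues are simple, and none of the corresponding eigenfunctions is orthogonal to $g_s$.

Regularity is a condition on the eigenvalue zero only. Nevertheless, it gives control of all negative eigenvalues, whatever their number.

**Theorem 3.1.** *For every $s_1<S$, all but finitely many $s\in[0,s_1]$ are Hautus points.*

*Proof.* The operators $L_s$ form a self-adjoint analytic family with common domain and compact resolvent. By [Kato 1976, Theorem VII.3.9], such a family has eigenvalues $\mu_j(s)$ and eigenfunctions $\phi_j(s)$, $j\in\mathbb N$, that are analytic on $[0,s_1]$, with $\{\phi_j(s)\}$ an orthonormal basis for every $s$.

The derivative $L_s'$ is a uniformly bounded multiplication operator, so $|\mu_j'|=|\langle L_s'\phi_j,\phi_j\rangle|\leqslant C$ independently of $j$. Since $\mu_j(0)\to\infty$, the set

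$$
J=\Big\{j:\min_{[0,s_1]}\mu_j\leqslant0\Big\}
$$

is finite.

Let $j\in J$. As $L_0=A$ is positive definite, $\mu_j(0)>0$, and hence $\mu_j$ has a zero $\sigma_j$. By (2.4), the kernel of $L_{\sigma_j}$ is one-dimensional and not orthogonal to $g_{\sigma_j}$. Therefore none of the analytic functions

$$
\mu_j(s),\qquad\langle g_s,\phi_j(s)\rangle,\qquad\mu_i(s)-\mu_j(s)\qquad(i,j\in J,\ i\neq j)
$$

vanishes identically. Together they have finitely many zeros in $[0,s_1]$, and all other points are Hautus points. □

A *compensator* is a finite-dimensional linear system

$$
\hat x'=\hat A\hat x+Go,\qquad v=K\hat x.\tag{3.2}
$$

We allow the trivial compensator $v=0$. The following construction is standard for bounded input and output operators; cf. [Schumacher 1983]. We include it because we also need the case $c=0$.

**Lemma 3.2.** *Let $s$ be a Hautus point. For every $\kappa>0$ there is a compensator such that the semigroup of (3.1), (3.2) is bounded by $Me^{\kappa t}$ for some $M\geqslant1$. If $c>0$, this also holds for some $\kappa<0$.*

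*Proof.* Write (3.1) as $x'=\mathcal Ax+\mathcal Bv$, $o=\mathcal Cx$, with $x=(z,z_t)$. Split $X=X_-\oplus X_+$ according to the negative and positive eigenvalues of $L_s$. On $X_+$, the semigroup generated by $\mathcal A$ is bounded, and it is exponentially stable if $c>0$.

On $X_-$, the eigenvalues of $\mathcal A$ are the roots of $\nu^2+c\nu+\mu_j=0$ with $\mu_j<0$. They are real and distinct. Since $\langle g_s,\phi_j\rangle\neq0$, the Hautus test shows that the system on $X_-$ is controllable and observable. By pole placement, there are a functional $K$ vanishing on $X_+$ and a vector $G\in X_-$ such that the $X_-$ blocks of $\mathcal A+\mathcal BK$ and $\mathcal A-G\mathcal C$ are exponentially stable. Both operators are block triangular. Their growth bounds are thus nonpositive, and negative if $c>0$.

Let $\Pi_N$ be the projection onto the space $X_N\supset X_-$ of the first $N$ modes, and define a compensator on $X_N$ by

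$$
\hat x'=(\mathcal A+\Pi_N\mathcal BK-G\mathcal C)\hat x+Go,\qquad v=K\hat x.
$$

In terms of $\tilde x=\Pi_Nx-\hat x$, the closed loop reads

$$
x'=(\mathcal A+\mathcal BK)x-\mathcal BK\tilde x,\qquad \tilde x'=(\mathcal A-G\mathcal C)\tilde x-G\mathcal C(I-\Pi_N)x.
$$

Without its last term, this is the restriction to $X\times X_N$ of a triangular system on $X\times X$ that does not depend on $N$. The growth bound of that system is nonpositive, and negative if $c>0$. The last term tends to zero in operator norm as $N\to\infty$, because $g_s\in H$. The bounded perturbation theorem gives the claim for large $N$. □

## 4 CONTROL BY THE VOLTAGE

A *capacitance feedback* consists of a partition of the time axis into finitely many intervals and, on each interval, a compensator and continuous reference signals $\bar b$ and $\bar o$. The voltage is generated by

$$
\hat x'=\hat A\hat x+G\big(\operatorname{cap}(y(t))-\bar o(t)\big),\qquad b(t)=\bar b(t)+K\hat x(t),\tag{4.1}
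$$

where $\hat x$ is set to zero at the start of each interval. The closed loop (1.1), (4.1) is again semilinear. Its unique mild solution can be continued as long as it stays bounded and its stroke stays away from $1$.

### 4.1 MOTION ALONG THE BRANCH

Fix distinct $s_0,s_1\in[0,S)$, and let $I$ be the compact interval between them. We will move along $\Gamma$ according to $s'=\varepsilon(s-s_0)$. For a function $Y$ of $s$, set

$$
\mathcal DY=(s-s_0)\frac{dY}{ds},\qquad R_\varepsilon Y=-\varepsilon c\,\mathcal DY-\varepsilon^2\mathcal D^2Y.
$$

Then $Y(s(t))$ solves the differential equation in (1.1) with voltage $B(s(t))$ if $F(Y,B)=R_\varepsilon Y$. We solve this equation up to an exponentially small defect by an iteration of the type used in [Neishtadt 1987]; see also [Berglund 2000]. Because the voltage is one of the unknowns, folds cause no difficulty.

**Lemma 4.1.** *There exist $\gamma,C>0$ such that for all small $\varepsilon>0$ there is an analytic map $W=(Y,B):I\to D\times\mathbb R$ satisfying, for all $s\in I$,*

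$$
\|F(W(s))-R_\varepsilon Y(s)\|\leqslant e^{-\gamma/\varepsilon},\tag{4.2}
$$

$$
\|W(s)-\Gamma(s)\|_{D\times\mathbb R}\leqslant C\varepsilon|s-s_0|,\qquad\|W'(s)\|_{D\times\mathbb R}\leqslant C.\tag{4.3}
$$

*Proof.* By regularity, the map

$$
w\mapsto\big(F(w),\ (\Gamma'(s),w-\Gamma(s))_{D\times\mathbb R}\big)
$$

has an invertible derivative at $w=\Gamma(s)$. Complexify all spaces, extend the inner product bilinearly, and let $U_r$ be the open complex $r$-neighborhood of $I$. The holomorphic implicit function theorem, its uniqueness assertion, and the compactness of $I$ give $r>0$ and a bounded holomorphic map $\Psi$ on $U_{2r}\times\{h:\|h\|<2r\}$ with

$$
F(\Psi(s,h))=h,\qquad\Psi(s,0)=\Gamma(s).
$$

This map is real for real arguments. On $\|h\|\leqslant r$ it is Lipschitz in $h$, with a constant $\ell$ independent of $s$.

By Cauchy's estimates, there is $C_1$ such that

$$
\sup_{U_{r'-N\varepsilon}}\|R_\varepsilon Y\|\leqslant\frac{C_1}{N}\sup_{U_{r'}}\|Y\|_D
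$$

for holomorphic $Y$, whenever $N\geqslant1$, $\varepsilon\leqslant1$ and $N\varepsilon<r'\leqslant2r$. Fix $N\geqslant\max\{1,2C_1\ell\}$, and define

$$
h_0=0,\qquad W_k=(Y_k,B_k)=\Psi(\cdot,h_k),\qquad h_{k+1}=R_\varepsilon Y_k.
$$

Since $W_0=\Gamma$, we have $\|h_1\|\leqslant C_2\varepsilon$ on $U_r$. From $h_{k+1}-h_k=R_\varepsilon(Y_k-Y_{k-1})$ we obtain by induction

$$
\|h_{k+1}-h_k\|\leqslant C_2\varepsilon\,2^{-k}\qquad\text{on }U_{r-kN\varepsilon},
$$

as long as $kN\varepsilon<r$. In particular $\|h_{k+1}\|\leqslant2C_2\varepsilon\leqslant r$ there, so the iteration is well defined.

Take $k=\lfloor r/(2N\varepsilon)\rfloor$ and $W=W_k$. The defect equals $h_k-h_{k+1}$, which gives (4.2) with $\gamma=r\log2/(2N)$. The difference $W-\Gamma$ is $O(\varepsilon)$ on $U_{r/2}$, and it vanishes at $s_0$ because $h_k(s_0)=0$. Another application of Cauchy's estimate gives (4.3). □

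We can now follow the branch through all its folds and all points at which stabilizability is lost.

**Theorem 4.2.** *Let $a$ be regular and $s_1>0$. Assume that $s_0=0$, or that $c>0$ and $s_0$ is a Hautus point. For every $\delta>0$ there exist $T,r>0$, a monotone function $s:[0,T]\to I$ with $s(T)=s_1$, and a capacitance feedback with the following property. If $\|(y^0-y_{s_0},y^1)\|_X\leqslant r$, then the closed-loop solution exists on $[0,T]$ and satisfies*

$$
b(t)>0,\qquad\|(y(t)-y_{s(t)},y_t(t))\|_X+|b(t)-\lambda_{s(t)}|\leqslant\delta.
$$

*Proof.* With $\gamma$ and $W=(Y,B)$ from Lemma 4.1, set

$$
T=\gamma\varepsilon^{-2},\qquad r=e^{-\gamma/\varepsilon},\qquad s(t)=s_0+(s_1-s_0)e^{\varepsilon(t-T)}.
$$

The reference signals are $\bar b=B(s(t))$ and $\bar o=\operatorname{cap}(\bar y)$, where $\bar y=Y(s(t))$. By (4.2), the defect

$$
f=\bar y_{tt}+c\bar y_t+A\bar y+\bar bg(\bar y)
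$$

satisfies $\|f\|\leqslant e^{-\gamma/\varepsilon}$. Let $z=y-\bar y$, $v=b-\bar b$ and $Z=(z,z_t,\hat x)$, with the Hilbert product norm. Since $|s(0)-s_0|=|s_1-s_0|e^{-\gamma/\varepsilon}$, (4.3) gives $\|Z(0)\|\leqslant Ce^{-\gamma/\varepsilon}$. We work on the maximal time interval on which $\|Z\|\leqslant\varepsilon^2$. All constants below are independent of small $\varepsilon$.

*Step 1: Estimates on a single interval.* Suppose that on an interval starting at $t'$ we use a compensator whose closed loop with (3.1) at the point $\sigma\in I$ has the semigroup bound $M_\sigma e^{\kappa t}$, where $\kappa\geqslant0$. We have

$$
\begin{aligned}
z_{tt}+cz_t+L_\sigma z+vg_\sigma={}&-f-v\big[g(\bar y+z)-g_\sigma\big]\\
&-\big[\bar b\,(g(\bar y+z)-g(\bar y))-\lambda_\sigma g'(y_\sigma)z\big],\\
\operatorname{cap}(y)-\bar o={}&-\langle g_\sigma,z\rangle-\int_0^1\langle g(\bar y+\tau z)-g_\sigma,z\rangle\,d\tau.
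\end{aligned}
$$

By (4.3) and the bounds on the derivatives of $g$, the function $Z$ thus solves the linear closed-loop system at $\sigma$ with a source term of norm at most $p(t)\|Z\|+e^{-\gamma/\varepsilon}$, where

$$
p(t)=C_\sigma\big(|s(t)-\sigma|+\varepsilon|s(t)-s_0|+\varepsilon^2\big).
$$

Here $C_\sigma$ depends on the compensator. Duhamel's formula and Gronwall's inequality yield

$$
\|Z(t)\|\leqslant M_\sigma\big(\|Z(t')\|+Te^{-\gamma/\varepsilon}\big)\exp\Big(\int_{t'}^t(\kappa+M_\sigma p)\,d\tau\Big).\tag{4.4}
$$

If instead $v=0$ on the interval, we may use the contraction semigroup of the free plate and the Lipschitz continuity of $g$. This gives a constant $\omega>0$, depending only on the arc $\Gamma(I)$, such that

$$
\|Z(t)\|\leqslant\big(\|Z(t')\|+Te^{-\gamma/\varepsilon}\big)e^{\omega(t-t')}.\tag{4.5}
$$

*Step 2: Partition of $I$.* We divide $I$ into finitely many intervals of three types, independently of $\varepsilon$. The time that $s(t)$ spends in a set $J\subset I$ is at most $\varepsilon^{-1}\int_J|s-s_0|^{-1}ds$.

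(a) On $I_0=\{s\in I:|s-s_0|<\varrho\}$ we take $\sigma=s_0$. We use the trivial compensator if $s_0=0$, and an exponentially stabilizing one from Lemma 3.2 otherwise. In both cases (4.4) holds with $\kappa=0$. The time integral of $|s(t)-s_0|$ over this phase is at most $\varrho/\varepsilon$, so the exponent in (4.4) is at most

$$
M_{s_0}C_{s_0}(2\varrho/\varepsilon+\gamma).
$$

Fix $\varrho\in(0,|s_1-s_0|)$ with $2M_{s_0}C_{s_0}\varrho\leqslant\gamma/8$. The remaining part $I\setminus I_0$ is traversed in time $\theta/\varepsilon$, where $\theta=\log(|s_1-s_0|/\varrho)$.

(b) By Theorem 3.1, only finitely many points of $I\setminus I_0$ are not Hautus points. Cover them by a finite union $J$ of intervals, relatively open in $I\setminus I_0$, such that

$$
\omega\int_J|s-s_0|^{-1}ds\leqslant\gamma/8.
$$

On $J$ we set $v=0$. The exponents in (4.5) then add up to at most $\gamma/(8\varepsilon)$.

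(c) The compact set $I\setminus(I_0\cup J)$ consists of Hautus points. For each of its points $\sigma$, take a compensator from Lemma 3.2 with $\kappa=\gamma/(16\theta)$, and consider the neighborhood

$$
\{s:|s-\sigma|<\kappa/(2M_\sigma C_\sigma)\}.
$$

By compactness, the set can be divided into finitely many intervals, each contained in one such neighborhood. On each we use the corresponding compensator. For small $\varepsilon$ we then have $M_\sigma p\leqslant\kappa$, so the exponents in (4.4) add up to at most $2\kappa\theta/\varepsilon=\gamma/(8\varepsilon)$.

*Step 3: Conclusion.* Resetting $\hat x$ does not increase $\|Z\|$. The number of intervals and the constants $M_\sigma$ do not depend on $\varepsilon$. Concatenating (4.4) and (4.5) therefore gives

$$
\|Z(t)\|\leqslant C(1+T)\,e^{3\gamma/(8\varepsilon)}e^{-\gamma/\varepsilon}\leqslant\varepsilon^2/2
$$

for small $\varepsilon$. Hence the solution exists on all of $[0,T]$ and satisfies $\|Z\|\leqslant\varepsilon^2$. Together with (4.3), this bounds the tracking error in the statement by $C\varepsilon$.

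It remains to check the sign of $b$. If $s_0=0$, Proposition 2.3 gives $\lambda_s\geqslant c_0s$ on $I$ for some $c_0>0$. In phase (a) we then have $b=B(s)\geqslant(c_0-C\varepsilon)s>0$. In all other cases, $\lambda_{s(t)}$ has a positive lower bound independent of $\varepsilon$, while $|b-\lambda_{s(t)}|\leqslant C\varepsilon$. □

### 4.2 THE DAMPED PLATE

Define the set of exceptional strokes by

$$
\mathcal E=\{\operatorname{str}(y_s):s\in[0,S)\text{ is not a Hautus point}\}.
$$

By Proposition 2.3 and Theorem 3.1, the set $\mathcal E\cap[0,m]$ is finite for every $m<1$.

For $m\in(0,1)\setminus\mathcal E$, let $s_\star$ be the smallest parameter with $\operatorname{str}(y_{s_\star})=m$, and write $(y_\star,\lambda_\star)=\Gamma(s_\star)$. Then $s_\star$ is a Hautus point, $0<\lambda_\star\leqslant\Lambda$, and $\operatorname{str}(y_s)\leqslant m$ for $s\leqslant s_\star$.

**Theorem 4.3.** *Let $c>0$, let $a$ be regular, and let $m\in(0,1)\setminus\mathcal E$ and $\delta\in(0,1-m)$. There exist a capacitance feedback and constants $C,\beta>0$ with the following property. For all initial data with $C_\infty\|(y^0,y^1)\|_X\leqslant m$, in particular for the plate at rest, the closed loop has a unique global solution. For all $t\geqslant0$, it satisfies*

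$$
0\leqslant b(t)\leqslant\Lambda+\delta,\qquad\operatorname{str}(y(t))\leqslant m+\delta,\tag{4.6}
$$

*and*

$$
\|(y(t)-y_\star,y_t(t))\|_X+|b(t)-\lambda_\star|\leqslant Ce^{-\beta t}.
$$

*Proof.* The feedback has three phases, which we construct in reverse order.

In the last phase, we use $\bar b=\lambda_\star$, $\bar o=\operatorname{cap}(y_\star)$, and an exponentially stabilizing compensator at $s_\star$. Then $Z=(y-y_\star,y_t,\hat x)$ solves an exponentially stable linear system with a remainder $O(\|Z\|^2)$. By Gronwall's inequality, there is $\delta_1>0$ such that if the phase starts at a time $t'$ with $\|Z(t')\|\leqslant\delta_1$, then

$$
\|Z(t)\|\leqslant C\|Z(t')\|e^{-\beta(t-t')}\qquad\text{for all }t\geqslant t'.
$$

Since $\lambda_\star>0$, we can decrease $\delta_1$ so that (4.6) holds throughout this phase.

For the middle phase, apply Theorem 4.2 with $s_0=0$, $s_1=s_\star$ and tolerance $\min\{\delta_1,\delta,\delta/C_\infty\}$. This respects (4.6) and carries a ball of some radius $r>0$ around the rest state into the $\delta_1$-neighborhood of $(y_\star,0)$.

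In the first phase, set $b=0$. Since the free semigroup is contractive, the stroke stays at most $m$. Since it is exponentially stable, all admissible initial data lie in the ball of radius $r$ after a common waiting time. □

By the same argument with $s_0>0$, a damped device can also be switched from one such equilibrium to any other, in either direction.

We return to the state constrained voltage control problem of [Clason and Kaltenbacher 2012]. With $Q=(0,T)\times\Omega$ and $\alpha>0$, it reads

$$
(\mathcal P)\qquad
\begin{cases}
\displaystyle\min\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\alpha2\|b\|_{L^2(0,T)}^2\\[1mm]
\text{s.t. (1.1) on }(0,T),\quad y^0=y^1=0,\quad -y\leqslant M_y\ \text{ in }Q.
\end{cases}
$$

Its optimal states can indeed track sustained deflections close to the full gap.

**Corollary 4.4.** *Let $c>0$, let $a$ be regular, let $m\in(0,M_y)\setminus\mathcal E$ with $M_y<1$, and set $y_d=y_\star$. There is a constant $C$, independent of $T$ and $\alpha$, such that every global minimizer $(b^*,y^*)$ of $(\mathcal P)$ satisfies*

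$$
\frac1T\|y^*-y_\star\|_{L^2(Q)}^2\leqslant C\Big(\frac1T+\alpha\Big).
$$

*The same holds if the constraint $0\leqslant b\leqslant\Lambda+1$ is added to $(\mathcal P)$.*

*Proof.* Take $\delta=M_y-m$ in Theorem 4.3. The resulting trajectory from rest is feasible for both problems and every $T$. Its cost is at most $C+\frac\alpha2(\Lambda+1)^2T$. □

### 4.3 THE UNDAMPED PLATE

Theorem 4.2 also applies for $c=0$, but the last phase above has to be replaced. We instead place the state on a trajectory that remains near the equilibrium at constant voltage. This is the familiar stability of center-stable manifolds for conservative equations, cf. [Bates and Jones 1989], for which we give a direct degree argument.

**Theorem 4.5.** *Let $c=0$, let $a$ be regular, and let $m\in(0,1)\setminus\mathcal E$ and $\delta\in(0,1-m)$. There exist $T>0$ and a piecewise continuous voltage $b$ such that the solution of (1.1) with $y^0=y^1=0$ is global, satisfies (4.6), and*

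$$
b(t)=\lambda_\star,\qquad\|(y(t)-y_\star,y_t(t))\|_X\leqslant\delta\qquad\text{for all }t\geqslant T.
$$

*Proof.* Put $z=y-y_\star$ and $x=(z,z_t)$, and let $R>0$ be small. By Theorem 4.2, we can reach a state with $\|x\|_X\leqslant R^2$ while respecting (4.6). Shift time so that this happens at $t=0$.

Let $-\nu_1^2,\dots,-\nu_k^2$, with $\nu_j>0$, be the negative eigenvalues of $L=L_{s_\star}$, and let $\phi_j$ be real normalized eigenfunctions. Introduce coordinates on $X_-$ by

$$
\xi_j=\langle z_t+\nu_jz,\phi_j\rangle,\qquad\vartheta_j=\langle z_t-\nu_jz,\phi_j\rangle.
$$

While $b=\lambda_\star$, they satisfy

$$
\xi_j'=\nu_j\xi_j+O(\|x\|_X^2),\qquad\vartheta_j'=-\nu_j\vartheta_j+O(\|x\|_X^2).\tag{4.7}
$$

In addition, the energy $\|y_t\|^2+\|y\|_V^2-2\lambda_\star\operatorname{cap}(y)$ is conserved. Its difference $E$ from the value at $(y_\star,0)$ has the expansion

$$
E=\|x_+\|_+^2+\xi\cdot\vartheta+O(\|x\|_X^3).\tag{4.8}
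$$

Here $x_+$ is the component of $x$ in $X_+$, and $\|(u,w)\|_+^2=\langle Lu,u\rangle+\|w\|^2$ defines an equivalent norm on $X_+$. If $k=0$, we set $b=\lambda_\star$, and (4.8) gives the claim. Assume therefore that $k\geqslant1$.

The linearized system on $X_-$ is controllable. Hence there are controls $v_p\in C([0,1])$, depending linearly on $p\in\mathbb R^k$, that steer it from $0$ to $(\xi,\vartheta)=(p,0)$ in unit time. For $|p|\leqslant R$, apply $b=\lambda_\star+v_p$ on $[0,1)$ and $b=\lambda_\star$ afterwards. Uniformly in $p$, we have $\|x\|_X\leqslant CR$ on $[0,1]$, and

$$
\xi(1)=p+O(R^2),\qquad\vartheta(1)=O(R^2),\qquad |E|\leqslant CR^2\quad\text{for }t\geqslant1.
$$

As long as $|\xi|,|\vartheta|\leqslant2R$, (4.8) yields $\|x\|_X^2\leqslant CR^2+C\|x\|_X^3$. By continuity, $\|x\|_X\leqslant C'R$ during this time. For small $R$, (4.7) then shows that $|\vartheta|$ has a negative derivative when $|\vartheta|\geqslant R/2$, and that $|\xi|$ has a positive derivative when $|\xi|\geqslant R/2$. The solution can thus leave this region only by crossing $|\xi|=2R$, and it does so transversally.

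Suppose that it leaves for every $|p|\leqslant R$, at a first time $\tau(p)$. By transversality, $\tau$ is continuous, and so is the map $\Phi(p)=\xi(\tau(p))$. For $|p|=R$, the function $\xi$ does not vanish on $[1,\tau(p)]$. On this sphere, $\Phi$ is therefore homotopic in $\mathbb R^k\setminus\{0\}$ to $p\mapsto\xi(1)$, and hence to the identity. So $\Phi$ has Brouwer degree one and must have a zero, contradicting $|\Phi|=2R$.

For some $p$, the solution is consequently global and satisfies $\|x\|_X\leqslant C'R$ for all $t\geqslant0$. Since also $|v_p|\leqslant CR$ and $\lambda_\star>0$, all assertions follow for small $R$. □

## 5 CONCLUSIONS

For regular dielectric profiles, pull-in does not limit the stroke of the transient plate model. One bounded nonnegative control reaches and holds deflections arbitrarily close to the full gap, and with damping the capacitance is the only measurement needed. Regularity is a purely static condition, which can be achieved on every smooth domain by an arbitrarily small change of the profile. The arguments of sections 3 and 4.1 rest on self-adjointness and analyticity rather than on the form of the electrostatic force, and should be useful for other gradient systems controlled through their load parameter.

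We have not treated nonregular profiles, for which the branch may have bifurcation points. The construction also assumes exact knowledge of the model and gives no useful bound on the transfer time or the admissible measurement noise. Such bounds would be needed for a practical design.
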